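# A short proof of the corrected convergence theorems for random k-nearest-neighbour imputation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahl (2007) stated that random k-nearest-neighbour (RKNN) imputation with $k=\lceil\sqrt n\rceil$ has the correct limiting distribution, and correlation at most $n^{-1/4}$ with any function of the data. Read literally, both statements are false. We deduce corrected versions, in a few lines each, from one classical fact: given the cut-off of the neighbourhood, the neighbours are an i.i.d. sample. The limit holds at continuity points of the conditional distribution, provided that, given the covariates, missingness is independent of the target and the probability of a complete record is bounded away from zero. The correlation bound holds conditionally on the cut-off. Without conditioning we prove the bound $4n^{-1/8}$, whose exponent is the best possible uniformly over distributions.

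*Keywords:* Imputation; Hot deck; k-Nearest-neighbour; Order statistics; Maximal correlation

## 1. Introduction

The problem is the following: one record in an i.i.d. sample lacks some values, and we want substitutes that behave like a fresh draw from their conditional distribution. The RKNN method, a hot deck procedure traced by Dahl (2007) to Little (1988), copies them from a donor picked at random among the $k$ most similar records. Dahl's main result has two parts. The imputed value has the right distribution in the limit (his Theorem 1), and it is nearly uncorrelated with every function of the other records (his Theorem 2).

We derive both parts from a single lemma with a three-sentence proof. The first part then rests, as in Cover and Hart (1967) and Dahl, on the shrinking of the neighbourhood. The main saving is in the second. Dahl finds an optimal predictor, expands the donor in indicator variables, evaluates or bounds three moments, and reverses signs. We need only the variance of a sample mean, and we obtain an identity.

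We do not prove the two statements as printed, because they have counterexamples. The first needs a regularity condition and a specific reading of the missingness assumptions. The second needs conditioning. To show that no valid case is lost, we also determine exactly when each printed conclusion holds, for i.i.d. records with random tie-breaking.

The lemma is not new. It goes back at least to Kaufmann and Reiss (1992), and is used for classification by Cérou and Guyader (2006) and by Chaudhuri and Dasgupta (2014), whose treatment of ties we follow. Györfi et al. (2026) obtain the resulting mixture formula for a random neighbour from beta densities. For imputation, Pashmchi et al. (2025) prove convergence rates by kernel embeddings, under Lipschitz and doubling conditions. Our contribution is the reduction of Dahl's two theorems to the lemma, and the correction of the correlation bound.

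Section 2 fixes the assumptions, and Section 3 contains the whole proof. Section 4 discusses how far the statements can be strengthened, Section 5 works out two examples, and Section 6 concludes.

## 2. Assumptions on how data are missing

Write a record before deletion as $Z=(Y,X)$, where $Y\in\mathbf R^l$ holds the components to be imputed and $X\in\mathbf R^{m-l}$ the others. Let $R$ be its pattern of missing entries. Dahl assumes that data are missing at random (MAR), and that there is a minimum probability of completeness. We read these assumptions as follows.

**(A1)** $R$ is independent of $Y$ given $X$.

**(A2)** $P(\text{the record is complete}\mid X)\ge p>0$.

Section 4 shows that the weaker customary readings do not suffice. Let $K(x)$, for $x$ in the support of $X$, be a version of the distribution of $Y$ given $X=x$. By (A1), this is also the conditional distribution of a missing $Y$.

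## 3. RKNN imputation

Record 0 has $Y_0$ missing and $X_0=x$, which we hold fixed. The pairs $(Z_i,R_i)$, $i=1,\dots,n$, are i.i.d. and independent of record 0. Let $d$ be any metric inducing the Euclidean topology.

The score $d_i$ is the supremum of $d(x,\cdot)$ over the possible completions of $X_i$, plus a penalty $M\in(0,\infty]$ if part of $Y_i$ is missing. Thus $d_i$ is a function of $(X_i,R_i)$, and $d_i\ge d(x,X_i)$, with equality for complete records. The algorithm is:

1. Put $k=\lceil\sqrt n\rceil$.
2. Let $\eta$ index the $k$ lowest scores, with ties broken at random.
3. Draw $I$ uniformly from $\eta$, and impute $Y_I$.

It is convenient to express the scores as percentiles. Let $F$ be their distribution function, let $V_i$ be independent uniform tie-breakers on $(0,1)$, and put
$$U_i=F(d_i-)+V_i\,\bigl(F(d_i)-F(d_i-)\bigr).$$
This is the usual randomised probability transform. The $U_i$ are i.i.d. uniform, $\eta$ indexes the $k$ smallest of them, and $U_i<F(\delta)$ implies $d_i\le\delta$.

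The *cut-off* $T$ is the $(k+1)$th smallest $U_i$, with $T=1$ if $k=n$. Since $ET=(k+1)/(n+1)$, it tends to zero in probability. Let $Q_t$ be the distribution of $Y_1$ given $U_1<t$.

**Lemma.** *Given $\eta$ and $T$, the $Y_i$ with $i\in\eta$ are independent with distribution $Q_T$.*

**Proof.** Fix a set $S$ of $k$ indices, condition on all variables with index outside $S$, and let $t$ be the smallest $U_i$ among them (or 1 if there are none). Then $\eta=S$ exactly when $U_i<t$ for each $i\in S$, and in that case $T=t$. Independent records conditioned on one event each remain independent, and here each $Y_i$ acquires the distribution $Q_t$. □

**Theorem 1.** *Assume (A1) and (A2). If $x$ is in the support of $X$ and $K$ is weakly continuous at $x$, then $Y_I\to K(x)$ in distribution.*

**Proof.** Given $T$, the value $Y_I$ has distribution $Q_T$, so it suffices to show that $Q_t\to K(x)$ as $t\downarrow0$. For bounded continuous $g$, put $h(x')=\int g\,dK(x')$. By (A1),
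$$\int g\,dQ_t=E\bigl(h(X_1)\mid U_1<t\bigr).\tag{1}$$
For each $\delta>0$, (A2) gives $F(\delta)\ge pP(d(x,X_1)\le\delta)>0$. Once $t\le F(\delta)$, the event $U_1<t$ forces $d(x,X_1)\le\delta$. By continuity, (1) therefore tends to $h(x)$. □

Taking $\delta<M$ shows that the donor's value is actually observed, with probability tending to one. Continuity is automatic for categorical $X$.

Next, fix a component $j$, write $W_i=Y_{i,j}$, and let $\bar W$ be the mean of $W_i$ over $\eta$. Let $f$ be any real measurable function of the data $D=(Z_i,R_i,V_i)_{1\le i\le n}$. All statements about correlations are understood to apply when these are defined. None of them needs (A1), (A2) or continuity.

**Theorem 2.** *We have $\operatorname{cor}(W_I,f\mid T)=k^{-1/2}\operatorname{cor}(\bar W,f\mid T)$. In particular,*
$$|\operatorname{cor}(W_I,f\mid T)|\le n^{-1/4}.$$

**Proof.** Since $E(W_I\mid D)=\bar W$, we have $\operatorname{Cov}(W_I,f\mid T)=\operatorname{Cov}(\bar W,f\mid T)$. By the lemma, $\operatorname{Var}(W_I\mid T)=k\operatorname{Var}(\bar W\mid T)$. □

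This completes the proof of both parts. It does not depend on anything below.

## 4. Discussion

### The limiting distribution

The reduction to $Q_t$ in Theorem 1 loses nothing, even when its assumptions fail.

**Proposition 1.** *$Y_I$ converges in distribution to $\nu$ if and only if $Q_t\to\nu$ weakly as $t\downarrow0$.*

**Proof.** Sufficiency follows from $T\to0$, as above. Conversely, let $g$ be continuous with $|g|\le1$, and put $a(t)=\int g\,dQ_t$. The events $\{U_1<t\}$ are nested and have probability $t$, so $|a(s)-a(t)|\le2|s-t|/t$. Take $n=\lceil t^{-2}\rceil$ and let $t\downarrow0$. Then $ET/t\to1$ and $\operatorname{Var}T\le(ET)^2/(k+1)$, whence
$$|Eg(Y_I)-a(t)|=|Ea(T)-a(t)|\le 2E|T-t|/t\to0.\qquad\square$$

For the common distance functions, continuity can be dropped by the differentiation argument of Devroye (1981).

**Proposition 2.** *Assume (A1) and (A2), and let $d$ come from a norm. Then $Y_I\to K(x)$ in distribution for almost every $x$ with respect to the law of $X$.*

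**Proof.** The Lebesgue–Besicovitch theorem (Federer, 1969, Sections 2.8–2.9) says that, for such $d$ and bounded measurable $h$, almost every $x$ satisfies
$$E(\varphi\mid d(x,X_1)\le r)\to0\quad(r\downarrow0),\qquad\text{where }\varphi=|h(X_1)-h(x)|.$$
The event $\{d_1\le r\}$ lies inside the conditioning event and has at least $p$ times its probability. So for each $\varepsilon>0$ there is a $\delta>0$ with $E[(\varphi-\varepsilon)\chi(d_1\le r)]\le0$ for $0<r\le\delta$, where $\chi$ denotes an indicator. By taking limits, this also holds for $r=0$, and with $\chi(d_1<r)$.

For $0<t\le F(\delta)$, let $r=\inf\{s:F(s)\ge t\}\le\delta$. Then $P(U_1<t\mid Z_1,R_1)$ is a convex combination, with constant weights, of $\chi(d_1<r)$ and $\chi(d_1\le r)$. Hence $E(\varphi\mid U_1<t)\le\varepsilon$. Now use (1) for a countable convergence-determining family of functions $g$. □

Topological equivalence alone is not enough. Pestov (2026) gives a metric on $\mathbf R$, uniformly equivalent to the usual one, and a distribution with $Y$ a binary function of $X$, for which the error of the $k$-neighbour majority vote does not tend to zero. That error is at most $2P(Y_I\ne Y_0)$, so RKNN fails on a set of $x$ of positive probability.

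Nor can (A1) be replaced by the usual MAR condition, that the probability of each pattern depends only on the values it leaves observed. Let $X$ and $Y$ be independent fair bits. Delete only $Y$ with probability $1/4$, delete only $X$ with probability $Y/2$, and otherwise delete nothing. This is MAR, and (A2) holds. The records with score zero are the complete ones with $X_i=x$, so $P(Y_I=1)\to1/4$, while the correct value is $1/2$.

Finally, the bound in (A2) cannot be made unconditional. Let $Y=X$ be uniform on $(-1,1)$, delete $Y$ when $X>0$, and take $M=\infty$. Half the records are complete, but all missing values are positive and no observed $Y$ is.

### The correlation bound

Dahl's calculation discards the covariances between different neighbours. This is justified conditionally on all the $(X_i,R_i,V_i)$, and that version of the bound also takes one line. With all moments so conditioned, $\eta$ is fixed and the $W_i$ are independent, so
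$$\operatorname{Var}\bar W=k^{-2}\sum_{i\in\eta}\operatorname{Var}W_i\le k^{-2}\sum_{i\in\eta}E(W_i-EW_I)^2=k^{-1}\operatorname{Var}W_I .$$
This replaces the last sentence in the proof of Theorem 2.

That version allows any tie-breaking rule based on the $(X_i,R_i)$ and independent randomisation. So does Theorem 1: under such a rule $Eg(Y_I)=Eh(X_I)$, and $d_I\le\delta$ whenever $T\le F(\delta)$.

Without conditioning, $k^{-1/2}$ turns out to be a *lower* bound on the largest correlation. Let $\mu(t)=E(W_1\mid U_1<t)$.

**Proposition 3.** *With $\theta=\operatorname{Var}\mu(T)/\operatorname{Var}W_I$,*
$$\max_f\operatorname{cor}(W_I,f)^2=\frac{\operatorname{Var}\bar W}{\operatorname{Var}W_I}=\frac1k+\Bigl(1-\frac1k\Bigr)\theta .\tag{2}$$

**Proof.** As $\operatorname{Cov}(W_I,f)=\operatorname{Cov}(\bar W,f)$, Cauchy–Schwarz gives the first equality, with the maximum at $f=\bar W$. Put $v=E\operatorname{Var}(W_I\mid T)$. By the lemma, $\operatorname{Var}W_I=v+\operatorname{Var}\mu(T)$ and $\operatorname{Var}\bar W=v/k+\operatorname{Var}\mu(T)$. □

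When $n\ge4$ is a perfect square, the bound $n^{-1/4}$ thus fails for $f=\bar W$ unless $\mu(T)$ is almost surely constant. Dahl's qualitative conclusion, that the unconditional correlation tends to zero, is nevertheless true in full generality.

**Proposition 4.** *We have $|\operatorname{cor}(W_I,f)|\le4n^{-1/8}$.*

**Proof.** We use the inequality of Efron and Stein (1981) in the following form (Boucheron et al., 2013, Theorem 3.1). If $A$ is a square-integrable function of independent variables, and $A_i$ is a square-integrable function of all but the $i$th, then $\operatorname{Var}A\le\sum_iE(A-A_i)^2$.

Normalise so that $EW_I=0$ and $EW_I^2=1$, and let $W_{(a)}$ belong to the record with the $a$th smallest $U_i$. Then $\sum_{a\le k}EW_{(a)}^2=k$. Among the last $\lceil\sqrt k\rceil$ of these $k$ ranks there is therefore a rank $b$ with $EW_{(b)}^2\le\sqrt k$. Split
$$k\bar W=A+B,\qquad A=\sum_{a<b}W_{(a)},\qquad B=\sum_{a=b}^kW_{(a)}.$$
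Cauchy–Schwarz gives $EB^2\le\lceil\sqrt k\rceil k\le2k^{3/2}$.

Let $A_i$ be $A$ recomputed without record $i$. Then $A-A_i=W_{(a)}-W_{(b)}$ if that record has rank $a<b$, and $A-A_i=0$ otherwise. Hence
$$\operatorname{Var}A\le\sum_{a<b}E(W_{(a)}-W_{(b)})^2\le2k+2k\sqrt k\le4k^{3/2}.$$
So $\bar W$ has standard deviation at most $(2+\sqrt2)k^{-1/4}\le4n^{-1/8}$, and (2) applies. □

## 5. Examples

Formula (2) lets us calculate instead of simulating. Let $X$ be uniform on $[0,1]$, let $d$ be the usual distance, and take $x=0$. As in Dahl's experiment, only the value to be imputed is missing. Then $U_i=X_i$, and $\bar W$ is a function of $Z_1,\dots,Z_n$ alone.

First let $Y=X$. Here $Q_t$ has mean $t/2$ and variance $t^2/12$, and $T$ is $\operatorname{Beta}(k+1,n-k)$. Therefore
$$\theta=\frac{3\operatorname{Var}T}{3\operatorname{Var}T+ET^2}=\frac{3(n-k)}{3(n-k)+(k+2)(n+1)} .$$
Table 1 shows the resulting correlations, which are asymptotically twice the printed bound. The failure is not peculiar to $x=0$. For every $x\ne1/2$ in $[0,1]$, the continuous function $\mu$ runs from $x$ to $1/2$, so $\theta>0$ whenever $k<n$.

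**Table 1.** Correlation between the imputed value and the neighbourhood mean, for $Y=X$ and $x=0$

| | $n=4$ | $n=16$ | $n=64$ | $n=256$ | $n=1024$ |
|---|---|---|---|---|---|
| Given $T$ (equal to $n^{-1/4}$) | 0.707 | 0.500 | 0.354 | 0.250 | 0.177 |
| Unconditional | 0.784 | 0.668 | 0.552 | 0.434 | 0.328 |

Second, for each $n\ge3$ let $Y=\chi(X>k/n)$. Let $N$ count the $X_i\le k/n$, and put $H=\max(k-N,0)/\sqrt k$, so that $\bar W=H/\sqrt k$. Since $N$ is binomial with mean $k$ and variance at most $k$, we have $EH\le1$. Thus $\operatorname{Var}W_I\le EW_I\le k^{-1/2}$, and (2) gives
$$\operatorname{cor}(W_I,\bar W)^2\ge k^{-1/2}\operatorname{Var}H .$$
By the central limit theorem, $H$ converges in distribution to the positive part of a standard normal variable, so $\liminf\operatorname{Var}H>0$. No bound valid for all distributions can therefore improve on the order $n^{-1/8}$.

## 6. Conclusion

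Given the cut-off, RKNN picks one member of an i.i.d. sample of size $k$ from a neighbourhood of $x$. The neighbourhood shrinks, which gives the correct limit under (A1), (A2) and continuity. One member of such a sample has $k$ times the variance of the sample mean, which gives the conditional bound $n^{-1/4}$. The randomness of the cut-off accounts for the whole excess of the largest unconditional correlation over $k^{-1/2}$, and in the worst case that correlation has order $n^{-1/8}$.
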